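\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\setlist{itemsep=2pt,topsep=3pt}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\OO}{\mathcal O}
\newcommand{\mm}[1]{\langle #1\rangle}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\Mat}{Mat}

\title{\bfseries At Most One Integer Orbit per Class of Rank-23 Schemes
  for $3\times3$ Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that two integer schemes that multiply $3\times3$ matrices with
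23 products, and are de Groote equivalent over $\C$, are equivalent over
$\Z$. A scan of one finite orbit modulo 2 therefore meets the reduction
of every integer representative of a complex class. With 24 products
both statements fail, and one rational class can contain infinitely many
integer classes. Granting Sidebottom's exhaustive computation over
$\F_2$, his lower bound of 55 additions extends to all integer schemes
equivalent over $\C$ to an integer lift of a catalogued scheme. We also
show that a complex rank-23 class has an integer representative exactly
when certain invariant products of traces are all integers. The
uniqueness theorem extends to five other small formats at specified
ranks, and to recursive compositions of these integer schemes. The proofs
use the known bound of 15 products for $3\times2$ by $2\times3$
multiplication over every field.
\end{abstract}

\section{Overview}

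\textbf{A complex class of rank-23 schemes for $3\times3$ multiplication
contains at most one integer class.}

The question comes from Sidebottom's 55-addition paper
(arXiv:2610.27451). It bounds the additive cost of a whole class by
running through the $168^3$ sandwiches over $\F_2$. The programs being
counted, however, have integer coefficients, and in characteristic zero
the sandwich group is infinite. A sandwich with even determinant does not
act modulo 2, yet it can carry one integer scheme to another. The new
scheme may then reduce to a different class, about which the scan says
nothing. So: \emph{does the mod-2 orbit see every integer member of a
class?}

With 24 products it need not (Appendix~A). With 23 it does, and more is
true.

\begin{enumerate}
\item \textbf{Uniqueness} (Theorem~\ref{thm:unique}). Every complex
  equivalence between integer rank-23 schemes is realized by integer
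  matrices of determinant $\pm1$. The property persists under recursion.
\item \textbf{Existence} (Theorem~\ref{thm:exist}). A complex rank-23
  scheme is equivalent to an integer one if and only if its balanced
  traces, defined in \S\ref{sec:notation}, are integers.
\item \textbf{Additions} (Corollary~\ref{cor:55}). Granting Sidebottom's
  computation, no complex sandwich of an integer lift of a catalogued
  scheme has an integer program with 54 additions or fewer. This remains
  so if multiplication by constants from $\Z[i]$, say, is free.
\end{enumerate}

The argument for uniqueness is short. A non-unimodular sandwich between
two integer schemes forces one of them to degenerate, modulo some prime,
to a graded scheme. A graded scheme is no cheaper than cutting the product
in two, and a cut costs $15+9=24$ multiplications.

\section{Notation and terminology}\label{sec:notation}

\begin{itemize}
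\item \textbf{Scheme.} A scheme of format $\mm{l,m,n}$ and rank $r$ over a
  commutative ring is a list of $r$ \emph{terms}
  $t_i=U_i\otimes V_i\otimes W_i$ with sum
  $T=\sum_{a,b,c}E_{ab}\otimes E_{bc}\otimes E_{ca}$. The \emph{factors}
  are matrices of sizes $l\times m$, $m\times n$ and $n\times l$. The
  $i$th product multiplies the forms $U_i$ in $A$ and $V_i$ in $B$, and
  enters $C=AB$ with coefficients $W_i^{\mathsf T}$. Moving scalars between
  the factors of a term does not change the scheme. Zero terms are
  allowed, and statements about factors refer to nonzero terms. Over a
  field the $U_i$ span all $l\times m$ matrices, and likewise for the
  $V_i$ and $W_i$. ``Rank-23'' always refers to $\mm{3,3,3}$.
\item \textbf{Equivalence.} The \emph{sandwich} $(P,Q,R)$ sends
  $(U,V,W)$ to $(PUQ^{-1},QVR^{-1},RWP^{-1})$. The \emph{slot symmetries}
  are generated by the maps to $(V,W,U)$ and to
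  $(W^{\mathsf T},V^{\mathsf T},U^{\mathsf T})$. Two schemes are
  \emph{equivalent over $\OO$} if they differ by a reordering of terms, a
  slot symmetry and a sandwich invertible over $\OO$.
\item \textbf{Cut rank.} Write $\rk_k$ for tensor rank over a field $k$.
  It does not depend on the order of $l,m,n$. The \emph{cut rank}
  $c(l,m,n)$ is the least value of
  $\rk_k\mm{l_1,m,n}+\rk_k\mm{l_2,m,n}$ with $l_1+l_2=l$ and
  $l_1,l_2\ge1$, and of the analogous sums for $m$ and $n$, over all
  fields $k$.
\item \textbf{Labelling.} A labelling is a triple of vectors $x,y,z$ of
  lengths $l,m,n$ over an abelian group. It is \emph{constant} if each of
  the three vectors is. It gives $E_{ab}\otimes E_{b'c}\otimes E_{c'a'}$
  the \emph{degree} $(x_a-y_b,\ y_{b'}-z_c,\ z_{c'}-x_{a'})$. The sum of
  these three coordinates is the \emph{weight}. A scheme is \emph{graded}
  if each term is homogeneous for the degree. An integer labelling is
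  \emph{admissible} if no term has a nonzero entry of negative weight.
\item \textbf{Rigid.} A scheme over a field is rigid if, over every
  extension field, each of its sandwich images has two properties:
  \begin{itemize}
  \item[(R1)] every admissible labelling is constant;
  \item[(R2)] a sandwich that fixes every term consists of scalar
    matrices.
  \end{itemize}
\item \textbf{Balanced traces.} A \emph{loop} of length $s\ge1$ is a word
  $U_{i_1}V_{j_1}W_{k_1}\cdots U_{i_s}V_{j_s}W_{k_s}$, read as a matrix
  product. A finite list of loops is \emph{balanced} if, for each $i$, the
  letters $U_i,V_i,W_i$ occur equally often in the whole list. The product
  of the traces of such a list is a \emph{balanced trace}. An example is
  $\tr(U_1V_2W_2)\tr(U_2V_1W_1)$. Sandwiches and moving scalars fix each
  balanced trace. Reorderings and slot symmetries permute them.
\end{itemize}

\section{Known bounds and history}\label{sec:history}

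De Groote showed that over a field all rank-7 schemes for $\mm{2,2,2}$ are
equivalent. For $\mm{3,3,3}$, Heule, Kauers and Seidl (HKS) found
17{,}376 rank-23 classes by working modulo 2. Perminov reports that these
share only 387 patterns of factor ranks, so that invariant is far from
separating them over $\C$. Tomar proved that 23 is optimal over $\F_2$,
hence over $\Z$. We know of no earlier study of how many integer classes a
complex class can contain.

On existence, Berger et al.\ observed that the matrices $U_iV_iW_i$ must
have integer characteristic polynomials if the scheme is equivalent to an
integer one. Moran, Schwartz and Yuan used traces of products of these
matrices as a further necessary condition, and asked for a necessary and
sufficient one. Their traces are balanced traces. They also treat descent
from a quadratic field by Galois conjugation, a device used again below.

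We use the following bounds, each valid over every field $k$:
\begin{itemize}
\item $\rk_k\mm{2,2,2}=7$ (Winograd), $\rk_k\mm{2,2,3}=11$ (Alekseyev) and
  $\rk_k\mm{2,2,4}=14$ (Alekseev--Smirnov). Substituting away one column
  of $B$ then gives $\rk_k\mm{2,2,5}\ge16$.
\item $\rk_k\mm{3,2,m}>24m/5$ (Tsyganov, Parkina, Samsonov and Rakhuba,
  sharpening a bound of Yang). In particular $\rk_k\mm{3,2,3}\ge15$ and
  $\rk_k\mm{3,2,4}\ge20$.
\end{itemize}
Together with $\rk_k\mm{1,m,n}=mn$, they place the following classical
schemes below the cut rank.

\begin{center}
\begin{tabular}{@{}lcll@{}}
\toprule
format & rank & first scheme & lower bound on $c$\\
\midrule
$\mm{2,2,2}$ & 7 & Strassen & $4+4=8$\\
$\mm{2,3,3}$ & 15 & Hopcroft--Kerr & $11+6=17$\\
$\mm{2,3,4}$ & 20 & Hopcroft--Kerr & $15+6=21$\\
$\mm{2,3,5}$ & 25 & Hopcroft--Kerr & $20+6=26$\\
$\mm{2,4,4}$ & 26 & Hopcroft--Kerr & $20+8=28$\\
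$\mm{3,3,3}$ & \textbf{23} & Laderman & $\mathbf{15+9=24}$\\
\bottomrule
\end{tabular}
\end{center}

\section{Rigidity below the cut rank}\label{sec:rigid}

\textbf{Problem.} A grading splits $T$ into direct sums of smaller matrix
products. Tensor rank is not additive on direct sums in general.

\textbf{Method.} When one dimension is at most 3, all but one of the
summands in each direct sum can be removed by Pan's substitution method.

\begin{lemma}\label{lem:graded}
Let $\min(l,m,n)\le3$. A scheme over a field that is graded by a
non-constant labelling has at least $c(l,m,n)$ nonzero terms.
\end{lemma}

\begin{proof}
The terms are homogeneous, so their number is at least the sum of the
ranks of the homogeneous components of $T$. Partition each of the three
index sets into \emph{parts} of equal label. Each triple of parts carries
a matrix multiplication tensor, which we call a \emph{block}. Blocks are
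homogeneous and sum to $T$. The degree of a block and any one of its
labels determine the other two labels. So distinct blocks of equal degree
differ in all three parts, and each component is a direct sum of blocks.

Call a block \emph{thin} if one of its dimensions is 1. An index set of
size at most 3 has at most one part of size greater than 1. Hence each
component has at most one block that is not thin.

A thin block $B$ of rank $\rho$ has a slot with $\rho$ variables whose
slices are independent. In any decomposition of $B\oplus T'$ we can
therefore choose $\rho$ terms whose factors in that slot are independent
on these variables. Substitute for these variables linear forms in the
other variables of the slot, so that the chosen terms vanish. Then set the
variables of $B$ in the other two slots to zero. What remains decomposes
$T'$, so $\rk(B\oplus T')=\rho+\rk T'$.

The number of terms is thus at least the sum of the ranks of all blocks.
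Suppose $x$ is non-constant; the other cases are alike. Divide its parts
into two nonempty groups, of total sizes $l_1$ and $l_2$. The blocks of
the two groups sum to $\mm{l_1,m,n}$ and $\mm{l_2,m,n}$. Subadditivity of
rank finishes the proof.
\end{proof}

\begin{lemma}\label{lem:rigid}
If $\min(l,m,n)\le3$ and $r<c(l,m,n)$, every scheme of that format and
rank over any field is rigid.
\end{lemma}

\begin{proof}
The hypothesis is unchanged by sandwiches and field extensions, so we may
take the field $K$ algebraically closed.

(R1) Take an admissible labelling. The weight-zero component of a term is
either zero or the product of the lowest-degree components of its three
factors. Since $T$ has weight zero, these components form a graded scheme
with at most $r$ terms. By Lemma~\ref{lem:graded} the labelling is
constant.

(R2) Let $(P,Q,R)$ fix every term. The $U_i$ are eigenvectors of
$M\mapsto PMQ^{-1}$ and they span, so this map is diagonalizable. Its
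unipotent part is $M\mapsto P_uMQ_u^{-1}$, where $P_u,Q_u$ are the
unipotent parts of $P,Q$. Hence $P_u$ and $Q_u$ are identities, and $P,Q$
are diagonalizable. So is $R$, by the same argument for the $V_i$. In
eigenbases the scheme is graded, with the eigenvalues as labels in
$K^\times$. By Lemma~\ref{lem:graded}, $P$, $Q$ and $R$ are scalar.
\end{proof}

\section{From rigidity to integer equivalence}\label{sec:unique}

\textbf{Method.} Property (R2) makes a sandwich rational, and (R1) makes it
unimodular. The second step is the Smith normal form argument behind the
Hilbert--Mumford criterion (Mumford, Fogarty and Kirwan, Ch.~2).

\begin{proposition}\label{prop:unique}
Let $\OO$ be a principal ideal domain, possibly a field, with perfect
fraction field $F$. Let $S$ be a scheme over $\OO$ that is rigid over $F$
and modulo every prime of $\OO$. If a scheme $S'$ over $\OO$ is equivalent
to $S$ over an extension field of $F$, then it is equivalent to $S$ over
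$\OO$.
\end{proposition}

\begin{proof}
Apply the reordering and the slot symmetry to $S'$. Then $S'=gS$ term by
term, for a sandwich $g=(P,Q,R)$ over an algebraically closed field
$K\supseteq F$. Scalar matrices act trivially on terms, so we may scale
each of $P,Q,R$ to have first nonzero entry 1. For
$\tau\in\operatorname{Aut}(K/F)$ the sandwich $g^{-1}\tau(g)$ fixes every
term of $S$. By (R2) and the scaling, $\tau(g)=g$. As $F$ is perfect, $g$
is defined over $F$.

Rescale each of $P,Q,R$ to have entries in $\OO$ with no common factor.
Fix a prime $\pi$. Over the localization at $\pi$, write
$P=P_1\operatorname{diag}(\pi^{x_a})P_2$ with $P_1,P_2$ invertible. Treat
$Q$ and $R$ likewise, with exponents $y$ and $z$. Each of $x,y,z$ has
minimum 0. This factors $g$ as $g_1dg_2$ with $d$ diagonal.

Both $g_2S$ and $dg_2S=g_1^{-1}S'$ are integral at $\pi$. The sandwich $d$
multiplies an entry of weight $w$ by $\pi^w$. So in every term of $g_2S$
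the entries of negative weight vanish modulo $\pi$. That is, $(x,y,z)$ is
admissible for $g_2S$ modulo $\pi$. By (R1) it is constant, hence zero.
Thus no prime divides $\det P$, $\det Q$ or $\det R$.
\end{proof}

\textbf{Recursion.} Let $S$ have terms $t_1,\dots,t_r$, and let
$S_1,\dots,S_r$ be schemes of one common format, where $S_i$ has terms
$t_{ij}$. Their \emph{composition} runs $S$ on blocks and computes the
$i$th block product by $S_i$. Its factors are the Kronecker products
$U_i\otimes U_{ij}$, $V_i\otimes V_{ij}$ and $W_i\otimes W_{ij}$.

\begin{proposition}\label{prop:comp}
If $S,S_1,\dots,S_r$ are rigid, so is their composition.
\end{proposition}

\begin{proof}
(R1) View the factors of a scheme as maps $U:Y\to X$, $V:Z\to Y$ and
$W:X\to Z$. A sandwich is then a change of bases. A basis with integer
labels defines a function $\nu$, whose value on a vector is the least
label in its support, with $\nu(0)=\infty$. Given a subspace, the same
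$\nu$ can be defined by a labelled basis that contains a basis of the
subspace. On tensor products we add labels.

To a term $t$ attach the operator
$\hat t(\xi\otimes\eta\otimes\zeta)=U\eta\otimes V\zeta\otimes W\xi$ on
$X\otimes Y\otimes Z$. The operators of a scheme sum to the identity. A
labelling is admissible exactly when none of them lowers $\nu$.

Let $X',Y',Z'$ be the spaces of the $S_i$. Take any labelled bases of
$X\otimes X'$, $Y\otimes Y'$ and $Z\otimes Z'$ that are admissible for the
composition. Then
$\hat t_i\otimes\mathrm{id}=\sum_j\hat t_i\otimes\hat t_{ij}$ does not
lower $\nu$. For nonzero $\xi',\eta',\zeta'$, this operator acts as
$\hat t_i$ on $(X\otimes\xi')\otimes(Y\otimes\eta')\otimes(Z\otimes\zeta')$.
By (R1) for $S$, the value $\nu'(\xi')=\nu(\xi\otimes\xi')$ is independent
of $\xi\ne0$. Define $\nu'$ on $Y'$ and $Z'$ in the same way.

For $f=\sum_ae_a\otimes f_a\in X\otimes X'$ we claim that
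$\nu(f)=\min_a\nu'(f_a)$. The inequality $\ge$ is clear. For the other,
take a nonzero term $t_i$, and choose $\eta,\zeta$ with $U_i\eta\ne0$ and
$V_i\zeta\ne0$. The operator $\hat t_i\otimes\mathrm{id}$ sends
$f\otimes(\eta\otimes\eta')\otimes(\zeta\otimes\zeta')$ to
\[
 \sum_c(U_i\eta\otimes h_{ic})\otimes(V_i\zeta\otimes\eta')
 \otimes(e_c\otimes\zeta'),\qquad h_{ic}=\sum_a(W_i)_{ca}f_a .
\]
This vector has value $\min_c\nu'(h_{ic})+\nu'(\eta')+\nu'(\zeta')$, so
$\nu'(h_{ic})\ge\nu(f)$ for all $c$. The $W_i$ span, so each $f_a$ is a
linear combination of the $h_{ic}$. This proves the claim.

The same holds in the other two spaces. Hence $\nu$ is given by product
bases whose labels come from $X',Y',Z'$ alone. These labels are admissible
for $S_i$ whenever $t_i\ne0$, so they are constant.

(R2) We use de Groote's isotropy theorem (see Burichenko for rectangular
formats). It says that three invertible linear maps, one on each slot,
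whose tensor product fixes $T$ agree with a sandwich up to scalars.

Let $(P,Q,R)$ fix every term of the composition, and put
$\phi(M)=PMQ^{-1}$. Fix $i$. The matrices $U_i\otimes U_{ij}$ are
eigenvectors of $\phi$, so $\phi$ preserves their span $U_i\otimes\Mat$.
The same is true in the other slots. The three induced maps fix every term
of $S_i$. By the isotropy theorem and (R2) for $S_i$, they are scalars.

So $\phi$ acts on $U_i\otimes\Mat$ by a scalar $\lambda_i$. As the $U_i$
span, $\phi=\phi_0\otimes\mathrm{id}$ for a linear map with
$\phi_0(U_i)=\lambda_iU_i$. This map and its two companions fix every term
of $S$, so they too are scalars. Hence $P$, $Q$ and $R$ are scalar.
\end{proof}

\section{The trace criterion}\label{sec:exist}

\begin{theorem}\label{thm:exist}
A rank-23 scheme over $\C$ is equivalent to an integer scheme if and only
if all its balanced traces are integers.
\end{theorem}

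\textbf{Method.} At each prime $p$, the traces produce a sandwich that
makes the scheme integral but may involve fractional powers of $p$.
Lemma~\ref{lem:graded} removes the fractions, in the following form.

\begin{lemma}\label{lem:frac}
Let $K$ be a finite unramified extension of $\Q_p$, with valuation $v$
and $v(p)=1$. Take a rank-23 scheme over $K$ and $x,y,z\in\Q^3$. Put
$\wt U=\min_{a,b}\,(v(U_{ab})+x_a-y_b)$, and define $\wt V$ and $\wt W$
cyclically. If $\wt U_i+\wt V_i+\wt W_i\ge0$ for all $i$, then each of
$x,y,z$ is constant modulo $\Z$.
\end{lemma}

\begin{proof}
Adjoin a suitable root of $p$, and apply the diagonal sandwich with
entries $p^{x_a},p^{y_b},p^{z_c}$. The $i$th term becomes
$p^{w_i}\tilde U_i\otimes\tilde V_i\otimes\tilde W_i$ with $w_i\ge0$. Here
$\tilde U_i$ has the integral entries $p^{x_a-y_b-\wt U_i}(U_i)_{ab}$, and
similarly for the other factors. Since $v(K^\times)=\Z$, such an entry is
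a unit only if $x_a-y_b\equiv\wt U_i\pmod\Z$. The reduction of this scheme
is therefore graded by the labels taken in $\Q/\Z$. Apply
Lemma~\ref{lem:graded}.
\end{proof}

We also use a standard fact. If $\tr M^j\in\Z$ for all $j\ge1$, then the
eigenvalues $\lambda$ of $M$ are integral at every $p$. Indeed the series
$\sum_j\tr(M^j)u^j=\sum_\lambda\lambda u/(1-\lambda u)$ then has no pole
in the open $p$-adic unit disc.

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
Necessity follows from invariance. For sufficiency, let $S$ have integer
balanced traces, and discard any zero terms. Let $\mathbb T$ be the torus
that moves scalars between the factors of each term. It scales the trace
of a loop by a character. A list is balanced exactly when the product of
its characters is trivial.

\emph{Step 1: a closed orbit.} The group $\GL_3(\C)^3\times\mathbb T$ acts
on lists of factors. The closure of the orbit of $S$ contains a closed
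orbit, say that of a scheme $S_0$. The list of terms of $S_0$ lies in the
closure of the sandwich orbit of the list of terms of $S$. By (R2) both
sandwich orbits have dimension 24. The boundary of an orbit has smaller
dimension than the orbit, so the two coincide. Replace $S$ by $S_0$.

By Le Bruyn and Procesi, the polynomial invariants of quiver
representations in characteristic zero are generated by traces of oriented
cycles. So finitely many loop traces $f_1,\dots,f_N$ generate the
$\GL_3(\C)^3$-invariants, and we may include any given loop among them.
The quotient map $f=(f_1,\dots,f_N)$ sends closed invariant sets to closed
sets. Hence the $\mathbb T$-orbit of $f(S)$ is closed. For a torus this
means that the characters of the nonzero coordinates satisfy a relation
whose coefficients are all positive integers. Consequently every loop of
nonzero trace occurs in a balanced list of loops of nonzero trace.

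\emph{Step 2: rational traces.} Let $L$ be the free abelian group on the
loops of nonzero trace. Taking traces defines a homomorphism
$\theta:L\to\C^\times$. Taking characters defines a homomorphism $\chi$
from $L$ to the character lattice of $\mathbb T$. By Step~1, each element
of $\ker\chi$ is a difference of two balanced lists, so
$\theta(\ker\chi)\subseteq\Q^\times$.

The image of $\chi$ is free, so $L=\ker\chi\oplus L'$ for some $L'$. The
homomorphism $\chi(L')\to\C^\times$ induced by $\theta$ extends to the
whole character lattice, because $\C^\times$ is divisible. It is thus an
element of $\mathbb T$. Acting by its inverse makes $\theta$ trivial on
$L'$ and does not change it on $\ker\chi$. Now every loop has rational
trace.

\emph{Step 3: a rational scheme.} Let $D$ be the $\Q$-span of the loops.
Nine loops form a basis of $\Mat_3(\C)$. The trace form is nondegenerate
and takes rational values on loops, so every loop has rational coordinates
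in this basis. Thus $D\otimes\C=\Mat_3(\C)$, and $D$ is central simple of
degree 3 over $\Q$. It is either a division algebra or isomorphic to
$\Mat_3(\Q)$.

Suppose $D$ is a division algebra. Each factor occurs in a nonzero loop,
so each factor is invertible. The sandwich $(I,U_1,U_1V_1)$ moves all
factors into $D$: the new $W_i$ are loops, and the new $U_i$ and $V_i$ are
quotients of loops. Being a scheme is equivalent to the trilinear identity
\[
  \sum_i\tr(U_iM_1)\tr(V_iM_2)\tr(W_iM_3)=\tr(M_3M_2M_1).
\]
This holds on $D$ with the reduced trace, so the factors form a scheme
under every splitting of $D$.

By the Albert--Brauer--Hasse--Noether theorem, a central simple algebra
over $\Q$ that splits at every place is split. As the degree is 3, there
is a prime $p$ for which $D_p=D\otimes\Q_p$ is a division algebra. It has
a valuation $v$, an unramified cubic subfield $K$ and an element $\Pi$
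with $v(\sum_{a=0}^2\Pi^ac_a)=\min_a(v(c_a)+a/3)$ for $c_a\in K$ (Weil,
Ch.~I). Left multiplication in the basis $1,\Pi,\Pi^2$ splits $D$ over
$K$. With $x=y=z=(0,\frac13,\frac23)$ it gives $\wt d=v(d)$ for all nonzero
$d\in D$. All powers of $U_iV_iW_i$ have integer trace, so
$v(U_i)+v(V_i)+v(W_i)\ge0$. This contradicts Lemma~\ref{lem:frac}.

So after a conjugation $D=\Mat_3(\Q)$. Put $X=\Q^3$, $Z=\sum_kW_kX$ and
$Y=\sum_jV_jZ$. These $\Q$-spaces span $\C^3$, and $U_iY\subseteq X$. The
injective $\C$-linear maps $\eta\mapsto(U_i\eta)_i$ and
$\zeta\mapsto(U_iV_j\zeta)_{i,j}$ send $Y$ and $Z$ to rational vectors.
Hence $Y$ and $Z$ have dimension 3 over $\Q$. In bases of $X,Y,Z$ all
factors are rational.

\emph{Step 4: integrality at one prime.} Fix $p$. For a loop $M$ that is
not nilpotent, let $\sigma(M)\in\Q$ be the least $p$-adic valuation of its
eigenvalues. If such loops $M_1,\dots,M_h$ form a balanced list, then all
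powers of $M_1\otimes\dots\otimes M_h$ have integer trace. Therefore
\begin{equation}\label{eq:sigma}
  \sigma(M_1)+\dots+\sigma(M_h)\ge0 .
\end{equation}
Attach rational unknowns $\alpha_i,\beta_i,\gamma_i$ with sum zero to the
letters $U_i,V_i,W_i$. For each non-nilpotent loop $M$ of length at most
6, require that $\sigma(M)$ plus the sum of the unknowns along $M$ be
nonnegative. By Farkas' lemma, this finite system is infeasible only if
some balanced list violates \eqref{eq:sigma}. So it has a solution. Over
$K=\Q_p(p^{1/e})$, for suitable $e$, multiply the factors by
$p^{\alpha_i},p^{\beta_i},p^{\gamma_i}$. Call the results
$U_i',V_i',W_i'$. Their loops of length at most 6 are integral over the
valuation ring $\OO_K$.

Shirshov's theorem concerns a finitely generated algebra over a
commutative ring that satisfies a monic identity of degree $d$. It says
that the algebra is a finite module if all words of length at most $d$ in
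the generators are integral. By Amitsur--Levitzki, $3\times3$ matrices
satisfy such an identity with $d=6$ (see Rowen for both results). So the
matrices $U_i'V_j'W_k'$ generate a finite $\OO_K$-algebra, and they
preserve a lattice $L_X\subset K^3$. Put $L_Z=\sum_kW_k'L_X$ and
$L_Y=\sum_jV_j'L_Z$. These are lattices, and $U_i'L_Y\subseteq L_X$.

Define $\nu_X(\xi)=\max\{v(c):\xi\in cL_X\}$, and likewise $\nu_Y$ and
$\nu_Z$. Restrict these functions to $\Q_p^3$. Every ultrametric norm on
$\Q_p^3$ has an orthogonal basis (Weil, Ch.~II, \S1). So in suitable bases
$\nu_X(\sum c_ae_a)=\min_a(v(c_a)+x_a)$ with $x\in\Q^3$, and similarly
with $y$ and $z$. The primed factors do not lower $\nu$. Hence the
unprimed factors, written in these bases, satisfy
\[
 \wt U_i\ge-\alpha_i,\qquad \wt V_i\ge-\beta_i,\qquad \wt W_i\ge-\gamma_i .
\]
The right sides sum to zero, so Lemma~\ref{lem:frac} applies. Subtract a
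constant from each of $x,y,z$ to make them integer vectors. This leaves
$\wt U_i+\wt V_i+\wt W_i$ unchanged. The diagonal sandwich with entries
$p^{x_a},p^{y_b},p^{z_c}$ is now defined over $\Q_p$, and it makes every
term integral.

\emph{Step 5: all primes.} Integrality of the terms depends only on the
three lattices spanned by the bases. Step~4 supplies suitable lattices at
each $p$, and the standard lattices serve for all but finitely many $p$.
Choose three lattices in $\Q^3$ with these completions. In their bases
every term has integer entries. Such a term is a product of integer
factors by Gauss's lemma.
\end{proof}

\section{Results}\label{sec:results}

\begin{theorem}\label{thm:unique}
Let $\OO$ be a principal ideal domain with perfect fraction field $F$, for
example $\Z$ or $\F_2$. Let $S$ be a scheme over $\OO$ of one of these
kinds:
\begin{enumerate}
\item $\min(l,m,n)\le3$ and the rank is less than $c(l,m,n)$, as for every
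  format and rank in the table of \S\ref{sec:history};
\item a repeated composition of such schemes over $\OO$.
\end{enumerate}
Then every scheme over $\OO$ that is equivalent to $S$ over an extension
field of $F$ is equivalent to $S$ over $\OO$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:rigid} and Proposition~\ref{prop:comp}, $S$ is rigid
over $F$ and modulo every prime. Apply Proposition~\ref{prop:unique}.
\end{proof}

With Theorem~\ref{thm:exist}, this puts the integer rank-23 classes in
bijection with the complex classes whose balanced traces are integers. It
also shows that integer lifts of distinct mod-2 classes are inequivalent
over $\C$. This applies to the HKS catalogue with no further computation.

\begin{corollary}\label{cor:mod2}
Let $S$ be an integer rank-23 scheme. Let $\Lambda\subset\C$ be a ring
with a homomorphism $\varphi$ onto $\F_2$, such as $\Z$, $\Z[1/3]$,
$\Z[i]$ or $\Z[\sqrt2]$. If a scheme $S'$ over $\Lambda$ is equivalent to
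$S$ over $\C$, then $\varphi(S')$ is equivalent to $S\bmod2$ over $\F_2$.
\end{corollary}

\begin{proof}
We may take $\Lambda$ finitely generated. Its localization at
$\ker\varphi$ is a Noetherian local domain and not a field. Any such ring
is dominated by a discrete valuation ring $\OO$ of its fraction field
(EGA~II, 7.1.7). Proposition~\ref{prop:unique} makes $S$ and $S'$
equivalent over $\OO$. So $S\bmod2$ and $\varphi(S')$ are equivalent over
the residue field of $\OO$. Both are defined over $\F_2$, and the same
proposition makes them equivalent over $\F_2$.
\end{proof}

A \emph{program over $\Lambda$} consists of two linear input stages, the
products, and a linear output stage. Each addition or subtraction costs 1,
and multiplication by a constant from $\Lambda$ is free. Sidebottom
reports the following exhaustive computation:

\begin{itemize}
\item[$(*)$] Over $\F_2$, every representative of each of the 17{,}376 HKS
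  classes needs at least 55 additions. Outside the class
  \texttt{i19w225c4efh} it needs at least 56.
\end{itemize}

\begin{corollary}\label{cor:55}
Assume $(*)$. Let $S$ be an integer rank-23 scheme whose reduction modulo
2 lies in an HKS class, and let $\Lambda$ be as in
Corollary~\ref{cor:mod2}. Every program over $\Lambda$ whose scheme is
equivalent to $S$ over $\C$ has at least 55 additions. It has at least 56
unless that class is \texttt{i19w225c4efh}.
\end{corollary}

\begin{proof}
Apply $\varphi$ to the constants. This gives a program over $\F_2$ with no
more additions. By Corollary~\ref{cor:mod2}, its scheme lies in the class
of $S\bmod2$.
\end{proof}

\section{Contributions}

\begin{itemize}
\item \textbf{Complex and integer equivalence agree} on integer rank-23
  schemes, and they disagree at rank 24.
\item \textbf{Rigidity survives recursion}, including recursion that uses
  a different rigid scheme for each block product.
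\item \textbf{Integer balanced traces characterize} the complex rank-23
  classes that contain an integer scheme.
\item \textbf{A mod-2 orbit scan at rank 23 is a complete certificate:}
  its lower bound on additions holds for every integer member of the
  complex class.
\end{itemize}

\section{Verification}

The proofs use no new computation. Statement $(*)$ enters only
Corollary~\ref{cor:55}, and we have not rerun it. The bound
$\rk_k\mm{3,2,m}>24m/5$ comes from a 2026 preprint, and it is used for
Theorem~\ref{thm:exist} and for the table. Appendix~B shows that
Corollaries~\ref{cor:mod2} and~\ref{cor:55} do not depend on it.

\section{Future work}

\begin{itemize}
\item \textbf{Halving.} Corollary~\ref{cor:55} does not cover rings that
  contain $1/2$. We do not know whether a catalogued class has a
  54-addition program over such a ring.
\item \textbf{Larger formats.} When all three dimensions are at least 4, a
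  component can contain two blocks that are not thin. The proof of
  Lemma~\ref{lem:graded} then no longer applies.
  Proposition~\ref{prop:unique} still applies to any scheme whose rigidity
  can be checked directly.
\item \textbf{A misleading scan.} Appendix~A gives two inequivalent
  reductions of one rank-24 class. We do not know a rank-24 class in which
  the additive minimum for one reduction exceeds the cost of some integer
  representative.
\end{itemize}

\section*{References}

\begin{itemize}[label={},leftmargin=1.2em,itemsep=1pt]
\item G.~Sidebottom. \emph{A 55-Addition Rank-23 Scheme for $3\times3$
  Matrix Multiplication via Exact Two-Sided Minimization.}
  arXiv:2610.27451 (2026).
\item A.~Tsyganov, U.~Parkina, S.~Samsonov, M.~Rakhuba. \emph{A lower
  bound for $\mm{3,2,m}$ matrix multiplication.} arXiv:2609.22054 (2026).
\item Y.~Moran, O.~Schwartz, S.~Yuan. \emph{Complex to Rational Fast
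  Matrix Multiplication.} arXiv:2602.13171 (2026).
\item A.~I.~Perminov. \emph{So Many Ways to Multiply $3\times3$ Matrices:
  A Large Dataset of Rank-23 Schemes.} arXiv:2611.31155 (2026).
\item T.~S.~Tomar. \emph{The rank of $3\times3$ matrix multiplication over
  $\F_2$ is 23.} arXiv:2610.11823 (2026).
\item G.~O.~Berger, P.-A.~Absil, L.~De Lathauwer, R.~M.~Jungers,
  M.~Van Barel. \emph{Equivalent polyadic decompositions of matrix
  multiplication tensors.} J.~Comput.\ Appl.\ Math.\ 406 (2022).
\item M.~Heule, M.~Kauers, M.~Seidl. \emph{New ways to multiply
  $3\times3$-matrices.} J.~Symb.\ Comput.\ 104 (2021), 899--916.
\item H.~F.~de Groote. \emph{On varieties of optimal algorithms for the
  computation of bilinear mappings I--II.} Theor.\ Comput.\ Sci.\ 7
  (1978), 1--24 and 127--148.
\item V.~P.~Burichenko. \emph{The isotropy group of the matrix
  multiplication tensor.} arXiv:2210.16565 (2022).
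\item V.~Strassen. \emph{Gaussian elimination is not optimal.} Numer.\
  Math.\ 13 (1969), 354--356.
\item S.~Winograd. \emph{On multiplication of $2\times2$ matrices.} Linear
  Algebra Appl.\ 4 (1971), 381--388.
\item J.~E.~Hopcroft, L.~R.~Kerr. \emph{On minimizing the number of
  multiplications necessary for matrix multiplication.} SIAM J.~Appl.\
  Math.\ 20 (1971), 30--36.
\item J.~Laderman. \emph{A noncommutative algorithm for multiplying
  $3\times3$ matrices using 23 multiplications.} Bull.\ Amer.\ Math.\
  Soc.\ 82 (1976), 126--128.
\item V.~B.~Alekseyev. \emph{On the complexity of some algorithms of
  matrix multiplication.} J.~Algorithms 6 (1985), 71--85.
\item V.~B.~Alekseev, A.~V.~Smirnov. \emph{On the exact and approximate
  bilinear complexities of multiplication of $4\times2$ and $2\times2$
  matrices.} Proc.\ Steklov Inst.\ Math.\ 282, Suppl.~1 (2013).
\item L.~Le Bruyn, C.~Procesi. \emph{Semisimple representations of
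  quivers.} Trans.\ Amer.\ Math.\ Soc.\ 317 (1990), 585--598.
\item D.~Mumford, J.~Fogarty, F.~Kirwan. \emph{Geometric Invariant
  Theory.} 3rd ed., Springer (1994).
\item L.~H.~Rowen. \emph{Polynomial Identities in Ring Theory.} Academic
  Press (1980).
\item A.~Weil. \emph{Basic Number Theory.} Springer (1967).
\item A.~Grothendieck. \emph{\'El\'ements de g\'eom\'etrie alg\'ebrique
  II} (EGA~II). Publ.\ Math.\ IH\'ES 8 (1961).
\end{itemize}

\section*{Appendix A: infinitely many integer classes at rank 24}

Start from the program in Appendix~A of Sidebottom's paper. Set the second
column of $B$ to zero and discard the second column of $C$. Products 4,
11, 13, 15, 16 and 22 vanish, and products 5 and 21 are no longer used.
The other 15 products compute columns 1 and 3. Compute column 2 by its
nine schoolbook products. The result is an integer scheme of rank 24.

In it, $M_3=a_{11}(b_{13}+b_{33})$ enters only $C_{13}$, and
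$N=a_{11}b_{12}$ enters only $C_{12}$, each with coefficient 1. For
$s\in\Z$, define the integer scheme $S_s$ by replacing $M_3$ with
\[
  a_{11}(b_{13}+b_{33}+s\,b_{12})
\]
and subtracting $sN$ from $C_{13}$. For $s\ne0$, multiplying column 2 of
$B$ by $s$ and dividing column 2 of $C$ by $s$ is a sandwich that carries
$S_1$ to $S_s$. So all these schemes lie in one rational class.

Modulo a prime $p$, the sum of the matrix ranks of all factors is an
invariant of equivalence. Only two factors depend on $s$. The output
factor of $N$ always has rank 1. The factor $b_{13}+b_{33}+s\,b_{12}$ has
rank 1 if $p\mid s$ and rank 2 otherwise. Hence $S_1$ and $S_2$ are
inequivalent modulo 2, and the schemes $S_p$ for $p$ prime are pairwise
inequivalent over $\Z$.

\section*{Appendix B: characteristics 0 and 2 from classical bounds}

Corollaries~\ref{cor:mod2} and~\ref{cor:55} need only that an integer
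rank-23 scheme $S$ is rigid over $\Q$ and modulo 2. We derive this from
the bounds 7 and 11 of \S\ref{sec:history} and the Hopcroft--Kerr bound
$\rk_{\F_2}\mm{3,2,3}=15$.

Suppose (R1) or (R2) fails. The proof of Lemma~\ref{lem:rigid} gives a
graded scheme with at most 23 terms and a non-constant labelling. The
proof of Lemma~\ref{lem:graded} bounds its number of terms below by the
sum of the ranks of its blocks. At most one block is not thin. The sum is
27 if there is none, and 26 if that block is $\mm{2,2,2}$ or a permutation
of $\mm{2,2,3}$. So after a cyclic shift, $y$ and $z$ are constant and
$x_1=x_2\ne x_3$.

If (R2) failed, each term has $U_i$ and $W_i^{\mathsf T}$ supported on rows
with one common label. If (R1) failed, admissibility says that every
nonzero row of $U_i$ has a label at least as large as that of every
nonzero row of $W_i^{\mathsf T}$. In either case, after exchanging $U_i$
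and $W_i^{\mathsf T}$ by a slot symmetry if necessary, every term that
contributes to row 3 of $C$ has $U_i$ supported on row 3. There are at
least nine such terms, since they compute $\mm{1,3,3}$.

Undo the sandwich. Nine of the $U_i$ then have the same one-dimensional
column space. It is spanned by a vector $\ell$ over the prime field, which
in characteristic 0 we take to be a primitive integer vector. Reduce
modulo 2 and restrict to matrices $A$ with $\ell^{\mathsf T}A=0$. The nine
products vanish, so at most 14 products compute $\mm{2,3,3}$ over $\F_2$.
This contradicts Hopcroft and Kerr.

\end{document}
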